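\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\allowdisplaybreaks

\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\vb}{\vspace{2mm}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A loss system with overdispersed input]{Worst-case blocking in a loss system\\ with overdispersed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $s$-server loss system with i.i.d.\ service times and batch Poisson input, in which a job is admitted whenever a server is free. This covers Poisson input that is time-changed by a L\'evy subordinator. We show that Erlang's formula survives as an inequality: for every $s$ and every service-time distribution with finite mean, the truncated infinite-server distribution gives an upper bound on the loss probability. We then impose the two-timescale scaling of Heemskerk and Mandjes, with a light-tailed subordinator. The supremum of the loss probability over all service-time distributions with a given mean, divided by its value for deterministic service, converges to one. The convergence is uniform in $s$ up to $u$ times the offered load, for any $u$ that exponential twisting of the subordinator can reach. The result is a staffing guarantee that involves the service times only through their mean.

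\vb\noindent
{\sc AMS Subject Classification.} Primary: 60K25; 60F10. Secondary: 60E15; 90B22.

\vb\noindent
{\sc Keywords.} Loss systems $\circ$ Overdispersion $\circ$ Insensitivity $\circ$ Extremal queues $\circ$ Staffing.
\end{abstract}

\maketitle

\section{Introduction}

A loss system with Poisson input can be dimensioned with very little information. Its occupancy is distributed as that of the infinite-server system, truncated at the number of servers, and it depends on the service times only through their mean \cite{SEV}. Neither property persists in general when the input is {\it overdispersed}, as arrival streams in service systems often are.

A tractable model of overdispersion, originating in \cite{HLM,HM}, is a Poisson process run on the clock of a L\'evy subordinator. Heemskerk and Mandjes \cite{HM2} feed this process into an infinite-server system, intended as a proxy for a system with finitely many servers, and find exact tail asymptotics on fast, balanced and slow timescales. Their work raises two questions. The first is what the proxy guarantees about the finite system. The second comes from their numerical experiments, in which deterministic service times give larger tail probabilities than exponential or power-law ones; see also \cite{HKM}. That regular service can harm a loss system with irregular input was already observed by Wolff \cite{WOL}. If deterministic service is in fact the worst case, then one can once more staff without knowing the service-time distribution.

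The results we know of do not settle these questions. There is an insensitive product form when all jobs of a batch leave together \cite{FAK82,KAU,ROB}, and a product form for individual departures under a modified acceptance mechanism \cite{FAK}. For the unmodified system one usually resorts to Hayward's approximation and its refinements \cite{FRE,LW,WHI}, which for general service times are heuristic. Rigorous many-server results include logarithmic asymptotics for renewal input \cite{BL} and fluid limits \cite{WC}. Limit theorems of this kind fix the service-time distribution, whereas a worst-case distribution may change with the size of the system.

This paper answers both questions for the loss system. Let the mean service time be $1$, and let $\xi(F,s)$ be the fraction of jobs lost with $s$ servers and service-time distribution $F$. The L\'evy-driven input is a Poisson stream of batches. For any such stream with a finite mean batch size, we prove (Thm.\ \ref{T1}) that
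\begin{equation}\label{main1}
\xi(F,s)\leqslant \PP(N+X>s\mid N\leqslant s).
\end{equation}
Here $N$ is the stationary occupancy of the infinite-server system, and $X$ is an independent size-biased batch size. For Poisson input, (\ref{main1}) is an equality, namely Erlang's formula.

The main contribution (Thm.\ \ref{T6}) concerns the scaling of \cite{HM2}, with offered load $n$ and a light-tailed subordinator. With $D$ denoting deterministic service,
\begin{equation}\label{main2}
\lim_{n\to\infty}\ \max_{1\leqslant s\leqslant un}\ \sup_F\ \frac{\xi_n(F,s)}{\xi_n(D,s)}=1 .
\end{equation}
The supremum is over all distributions on $(0,\infty)$ with mean $1$. The constant $u>1$ has to be reachable by twisting the subordinator (Assumption \ref{ass}), which for the Gamma process is no restriction. The clock of the subordinator may speed up at any rate. Thus (\ref{main2}) covers overload, square-root staffing, moderate deviations and exponentially small loss probabilities, all with vanishing {\it relative} error.

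We also obtain the exact asymptotics of the worst case explicitly, except for large deviations on the balanced and slow timescales, where we evaluate it up to a constant factor. We do not know whether $\xi(F,s)\leqslant\xi(D,s)$ holds without a limit, and we make no claims about systems with a waiting room.

The proofs rest on the fact, due in essence to Smith and Whitt \cite{SW}, that admitting whenever possible is optimal. Any other admission rule therefore yields an upper bound. Our first rule imitates a product-form system, in the spirit of van Dijk's bounding method \cite{DIJ}. Our second rule averages over insensitive systems in which each batch adopts the service time of one of its members. This gives a feasible fractional rule, which is then rounded at random as in \cite{RT}.

Section \ref{NPS} introduces the model, the scaling and the change of measure. Section \ref{NAB} contains the non-asymptotic bounds. Section \ref{MD} treats $s\leqslant n+o(n)$, and Sections \ref{FR} and \ref{SR} treat large deviations, the latter ending with (\ref{main2}). Examples are given in Section \ref{EX}.

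\section{Notation, preliminaries, and scaling}\label{NPS}

\subsection{Model}
Batches of size $k\geqslant1$ arrive according to independent Poisson processes with rates $\lambda_k$, where $0<a:=\sum_k k\lambda_k<\infty$. Jobs are numbered in order of arrival, with a fixed order within each batch. Every job, whether admitted or not, carries a service time. These are i.i.d., independent of the arrivals, and their distribution $F$ belongs to the class $\cF$ of distributions on $(0,\infty)$ with mean $1$. We write $\bar F:=1-F$, and $D$ for the point mass at $1$. A job is admitted if one of the $s$ servers is free, and is lost otherwise. In particular, a batch can be admitted in part. The long-run fraction of lost jobs is $\xi(F,s)$.

Let $N(t)$ be the occupancy of the stationary infinite-server system with the same input, and $N:=N(0)$. For $F=D$ this is the number $C(t)$ of arrivals in $(t-1,t]$, and we put $C:=C(0)$. Let $X$ be independent of everything else, with $\PP(X=k)=k\lambda_k/a$. The compound Poisson variable $C$ satisfies $\E[Cg(C)]=a\,\E g(C+X)$ for $g\geqslant0$. Hence
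\begin{equation}\label{K}
K(s):=\PP(C+X>s\mid C\leqslant s)=\frac{\E[a-C\mid C\leqslant s]}{a}=\frac{\E[C-a;\,C>s]}{a\,\PP(C\leqslant s)} .
\end{equation}

Once its initial jobs have left, the loss system is empty whenever the infinite-server system is. Since $\PP(N=0)>0$, it regenerates with a finite mean cycle length. Long-run loss rates therefore exist, almost surely and in mean, and do not depend on the initial state. The same applies to the modified system of Section \ref{TRUNC}. Unless stated otherwise, finite systems start empty at time $0$.

\subsection{Two comparison devices}\label{DEV}
The first device is the coupling of \cite{SW}. Take two $s$-server systems with the same arrivals and the same initial jobs. Suppose that the first admits whenever it can. Suppose also that, for each $j$, its $j$-th admitted job has a service time no longer than that of the $j$-th job admitted by the second. Then
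\begin{equation}\label{path}
\mbox{\it at all times the first system has admitted at least as many jobs as the second.}
\end{equation}
To see this, assume inductively that each of the first $j-1$ admissions occurs no later in the first system, in the order of the jobs. Let job $i$ be the $j$-th one admitted by the second system. If the first system has made only $j-1$ admissions before job $i$, then each of these jobs leaves no later than its counterpart. So job $i$ finds a free server in the first system too.

Call an admission rule {\it admissible} if it respects the number of servers, and if its decision on job $i$ depends only on the arrival process, the service times of jobs $1,\ldots,i-1$, and independent auxiliary randomness. Under such a rule the service times of the successive admitted jobs are i.i.d.\ with distribution $F$, and independent of the arrivals. (If the sequence is finite, extend it by independent copies.) Assigning this sequence to the successive admissions of the loss system, we get from (\ref{path}) that
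\begin{equation}\label{greedy}
\mbox{\it no admissible rule has fewer expected losses in $[0,t]$ than the loss system.}
\end{equation}

The second device is {\it synchronization}. Let batch $i$ arrive at time $T_i$, with size $k_i$ and service times $S_{i1},\ldots,S_{ik_i}$, and let $\cG$ be the $\sigma$-field generated by all of these. Given $\cG$, choose independent indices $J_i$, uniform on $\{1,\ldots,k_i\}$, and give every job of batch $i$ the service time $S_{iJ_i}$. Let $N^{\rm syn}(t)$ be the resulting infinite-server occupancy. The $S_{iJ_i}$ are i.i.d.\ with distribution $F$ and independent of the arrivals, so the numbers of batches of each size $k$ in service are independent Poisson variables with means $\lambda_k$. Thus
\begin{equation}\label{syn}
N^{\rm syn}(t)=_{\rm d}C,\qquad \E[N^{\rm syn}(t)\mid\cG]=N(t).
\end{equation}
By Jensen's inequality, $\E g(N)\leqslant\E g(C)$ for convex $g$.

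\subsection{Scaling and change of measure}
As in \cite{HM2}, let $A(\cdot)$ be a unit-rate Poisson process and $B(\cdot)$ an independent subordinator, with $\beta(\vt):=\log\E\e^{\vt B(1)}$. Take positive sequences with $\varphi_n\psi_n=n$. The input process $A(\psi_nB(\varphi_nt))$ is an increasing integer-valued L\'evy process. It is therefore of the above form, with
\[
\gamma_n(\vt):=\log\E\e^{\vt C}=\sum_k\lambda_k(\e^{\vt k}-1)=\varphi_n\,\beta\big(\psi_n(\e^\vt-1)\big).
\]

\begin{assumption}\label{ass}
The subordinator is not deterministic, $\E B(1)=1$, and $\varphi_n\to\infty$. The constant $u>1$ equals $\beta'(\tau_0)$ for some $\tau_0>0$ in the interior of $\{\beta<\infty\}$.
\end{assumption}

The condition $\E B(1)=1$ is a normalization, and gives $a=n$. Our object of study is
\[
\xi_n^\star(s):=\sup_{F\in\cF}\xi_n(F,s),\qquad s=s_n\leqslant un .
\]
We mostly suppress the index $n$. Put
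\[
z:=1+\psi_n,\qquad m:=n/z,\qquad \sigma^2:={\mathbb V}{\rm ar}\,C=n\big(1+\psi_n\beta''(0)\big).
\]
Then $m\to\infty$ and $\sigma^2\asymp nz=mz^2$. One can think of $z$ as the typical batch size, and of $m$ as the number of batches in service. Positive constants $c$, which may change from line to line, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $F\in\cF$.

For $n\leqslant s\leqslant un$, let $\vt\geqslant0$ solve $\gamma_n'(\vt)=s$, and put $I:=\vt s-\gamma_n(\vt)$. With $\tau:=\psi_n(\e^\vt-1)$ the equation reads $\e^\vt\beta'(\tau)=s/n$. It has a unique solution, with $\e^\vt\leqslant u$ and $\tau\leqslant\tau_0$. Hence $\vt z=O(1)$, and differentiation gives
\begin{equation}\label{cum}
\gamma_n^{(j)}(\vt)=\sum_kk^j\lambda_k\e^{\vt k}=O(nz^{j-1}),\qquad j=1,\ldots,4.
\end{equation}
As all these derivatives are increasing, it follows that
\begin{equation}\label{twist}
\gamma_n''(\vt)=\sigma^2\big(1+O(\vt z)\big),\qquad s-n=\vt\sigma^2\big(1+O(\vt z)\big),\qquad \vt z\asymp\frac{s-n}{n}.
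\end{equation}

Define the twisted measure by $\PP(C=j)=\e^{-I-\vt(j-s)}\,\Q(C=j)$. Under $\Q$, the variable $C$ is compound Poisson with rates $\lambda_k\e^{\vt k}$ and mean $s$. With $\Phi$ the standard Normal distribution function, the Berry--Esseen inequality for compound Poisson variables \cite{MIC} states that
\begin{equation}\label{BE}
\sup_y\Big|\Q\Big(C\leqslant s+y\sqrt{\gamma_n''(\vt)}\Big)-\Phi(y)\Big|\leqslant\frac{\gamma_n'''(\vt)}{\gamma_n''(\vt)^{3/2}}=O(z/\sigma).
\end{equation}
Consequently, for $r\geqslant0$ and $k\geqslant1$,
\begin{equation}\label{loc}
\PP(s+r-k<C\leqslant s+r)\leqslant c\,\e^{-I+\vt k}\,\frac{k+z}{\sigma}.
\end{equation}
Applying the Berry--Esseen inequality without twisting shows that (\ref{loc}) also holds, for any $s$, with $\vt$ and $I$ replaced by $0$.

\section{Non-asymptotic bounds}\label{NAB}

In this section the rates $\lambda_k$ are arbitrary, subject to $0<a<\infty$. There are three steps.
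\begin{itemize}
\item[$\circ$] We identify a system whose stationary law is the truncated infinite-server law, and derive an admissible rule from it.
\item[$\circ$] We use synchronization to construct a second rule, whose losses are bounded independently of~$F$.
\item[$\circ$] We bound the loss probability for deterministic service from below.
\end{itemize}

\subsection{The truncated infinite-server system}\label{TRUNC}
Consider the following {\it modified system} with $s$ servers. A batch that fits is admitted in the usual way. Suppose that a batch of size $k$ finds only $f<k$ free servers. Then the $(k-f)$-th smallest of its service times is subtracted from all of them, and the jobs with a positive remainder enter service. In other words, the batch is aged instantaneously until it fits.

Whatever the joint distribution of the service times within a batch (with finite means), the modified system has a stationary version whose occupancy is that of the corresponding infinite-server system, conditioned to be at most $s$. This is a product form of the jump-over type, cf.\ \cite{DIJ,FAK}, and we prove it in Appendix \ref{APP}. We use it in three ways.

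First, if the service times are synchronized, a batch is either admitted or rejected as a whole. We call this the {\it synchronized system}. By (\ref{syn}) its stationary occupancy is distributed as $C$ given $C\leqslant s$. As Poisson arrivals see time averages, it loses a fraction $K(s)$ of the jobs. This is the classical result of \cite{KAU,ROB}.

Second, take i.i.d.\ service times, and run the stationary modified system in the background. Admit a batch to the real system if it fits entirely into the modified system, and reject all of it otherwise. The real jobs then form a subset of the jobs in the modified system, and the decision on a batch does not involve its own service times. The rule is therefore admissible. It loses jobs at rate $\sum_kk\lambda_k\,\PP(N+k>s\mid N\leqslant s)$, and (\ref{greedy}) applies.

Third, let $F$ be continuous. Then the modified system admits exactly $\min(k,f)$ jobs of a batch, so it admits whenever it can. It loses the fraction
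\[
\hat\xi(F,s):=\frac1a\sum_k\lambda_k\,\E\big[(N+k-s)_+\mid N\leqslant s\big].
\]
Given the amount $t$ by which a batch is aged, the remainders of its admitted jobs are i.i.d.\ with tail $\bar F(t+\cdot)/\bar F(t)$. This tail is at least $\bar F$ if $F$ is new worse than used (NWU), and at most $\bar F$ if $F$ is new better than used (NBU). Start the modified system and the loss system in the same state. In both, generate the service time of the $j$-th admitted job by inversion from the same uniform variable, using separate randomness for the amounts $t$. The service times are then ordered, and (\ref{path}) applies in one direction or the other. We have proved the following.

\begin{theorem}\label{T1}
For batch Poisson input with $a<\infty$, every $F\in\cF$ and every $s\geqslant1$,
\[
\xi(F,s)\leqslant\PP(N+X>s\mid N\leqslant s).
\]
In particular, $\xi(D,s)\leqslant K(s)$. If $F$ is continuous, then $\xi(F,s)\leqslant\hat\xi(F,s)$ when $F$ is NWU, and $\xi(F,s)\geqslant\hat\xi(F,s)$ when $F$ is NBU.
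\end{theorem}

\subsection{An insensitive bound}
Let $Y_i$ be the indicator that the synchronized system with $s$ servers admits batch $i$. At every time $t$,
\[
\sum_{i:\,0<T_i\leqslant t}Y_i\,k_i\,1\{T_i+S_{iJ_i}>t\}\leqslant s .
\]
Put $y_i:=\E[Y_i\mid\cG]$. This depends only on the arrivals and on the service times of batches $1,\ldots,i-1$. Given $\cG$, the variable $Y_i$ is a function of $J_1,\ldots,J_{i-1}$, and is thus independent of $J_i$. Taking conditional expectations, we find that almost surely, at each arrival epoch $t$,
\begin{equation}\label{frac}
\sum_{i:\,0<T_i\leqslant t}\ \sum_{j=1}^{k_i}y_i\,1\{T_i+S_{ij}>t\}\leqslant s .
\end{equation}
So it would be feasible to admit a fraction $y_i$ of every job of batch $i$, each with its {\it own} service time.

We round this fractional rule using $r\geqslant1$ extra servers. Declare each job of batch $i$ a {\it candidate} with probability $y_i$, independently given $\cG$. Admit a job if it is a candidate and one of the $s+r$ servers is free. This rule is admissible. The expected number of non-candidates equals the expected number of losses in the synchronized system, so they account for a fraction $K(s)$ of the jobs. It remains to count the candidates that are lost.

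Let $M_i$ be the number of jobs that arrive in $(0,T_i]$ and are in the infinite-server system at time $T_i$. Let $R_i$ be the number of non-candidates among them. Given $\cG$, the variable $R_i$ is a sum of independent indicators, and by (\ref{frac}) its mean satisfies $\mu_i\geqslant M_i-s$. If a candidate of batch $i$ is lost, then $M_i-R_i>s+r$. In that case $\ell:=M_i-s-r$ is positive, and $R_i\leqslant\ell$.

The function $\mu\mapsto(\mu-\ell)^2/\mu$ increases on $[\ell,\infty)$. Hence, on $\{\ell>0\}$, the Chernoff bound gives
\[
\PP(R_i\leqslant\ell\mid\cG)\leqslant\exp\Big(-\frac{(\mu_i-\ell)^2}{2\mu_i}\Big)\leqslant\exp\Big(-\frac{r^2}{2(M_i-s)}\Big)\leqslant\frac{11\,(M_i-s)^3}{r^6}.
\]
The last step uses $\e^{-y}\leqslant(3/\e)^3y^{-3}$ and $(6/\e)^3<11$. Since $M_i\leqslant N(T_i-)+k_i$, the expected number of candidates lost per unit of time is at most
\[
\frac{11}{r^6}\sum_kk\lambda_k\,\E(N+k-s)_+^3\leqslant\frac{11a}{r^6}\,\E(C+X-s)_+^3=\frac{11}{r^6}\,\E\big[C(C-s)_+^3\big],
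\]
where the inequality follows from (\ref{syn}). By (\ref{greedy}) we arrive at the following bound.

\begin{theorem}\label{T2}
For batch Poisson input with $a<\infty$, and all integers $s,r\geqslant1$,
\[
\sup_{F\in\cF}\xi(F,s+r)\leqslant K(s)+\frac{11}{a\,r^6}\,\E\big[C(C-s)_+^3\big].
\]
\end{theorem}

\subsection{Deterministic service}
Let $F=D$ and $r\geqslant0$. Let $U(t)$ count the jobs admitted up to time $t$ by the loss system with $s$ servers. Let $U'(t)$ count those admitted by the synchronized system with $s+r$ servers. Let $W(t)$ be the sum of $(k_i-r-1)_+$ over the batches that the latter has rejected up to time $t$. All three vanish for $t\leqslant0$.

We claim that $U\leqslant U'+W$, and argue by induction over the arrival epochs. If the synchronized system admits the batch arriving at time $t$, the inequality is preserved. If it rejects this batch, say of size $k$, then $U'(t)-U'(t-1)+k\geqslant s+r+1$. Therefore
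\[
U(t)\leqslant U(t-1)+s\leqslant U'(t-1)+W(t-1)+s\leqslant U'(t)+W(t).
\]
So the losses of the $s$-server system are at least the sum of $\min(k_i,r+1)$ over the batches rejected by the synchronized system. In terms of rates,
\begin{equation}\label{low}
a\,\xi(D,s)\geqslant\sum_k\lambda_k\min(k,r+1)\,\PP(C+k>s+r\mid C\leqslant s+r).
\end{equation}

\section{Critical load and moderate deviations}\label{MD}

From now on Assumption \ref{ass} is in force. In this section $\psi_n$ is otherwise arbitrary. Write $x_n:=(s-n)/\sigma$. We treat two cases together.
\begin{itemize}
\item[(a)] $x_n\to x\in\mathbb R$. Put $w:=\sigma$ and $\kappa:=\sigma\Phi'(x)/\Phi(x)$. Here we do not twist, and read $\vt=I=0$.
\item[(b)] $x_n\to\infty$ and $s/n\to1$. Put $w:=1/\vt$ and $\kappa:=\sigma\e^{-I}/\sqrt{2\pi}$.
\end{itemize}
In both cases $z=o(w)$, so that $w\to\infty$, and $\kappa\asymp\sigma\e^{-I}$. In case (b), (\ref{twist}) also gives $w=o(\sigma)$ and $s-n\sim\sigma^2/w$.

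\subsection{Analysis of the bounds}
We claim that, for integers $s'=s+o(w)$,
\begin{equation}\label{claim}
nK(s')\sim\kappa,\qquad\E\big[C(C-s')_+^3\big]=O(\kappa w^4),\qquad\PP(C\leqslant s')\geqslant c .
\end{equation}

In case (a), $(C-n)/\sigma$ is asymptotically standard Normal, and its fourth moment is bounded by (\ref{cum}). With (\ref{K}) this gives the first and third statements. The expectation in the second is $O(n\sigma^3+\sigma^4)$, which is $O(\sigma^5)$ because $n\leqslant\sigma^2$.

In case (b), $\PP(C\leqslant s')\to1$. For fixed $j\geqslant0$, the total variation of the function
\[
y\mapsto\big(\vt(y-s)\big)^j\e^{-\vt(y-s)}1\{y>s'\}
\]
is bounded in $n$. Its integral against the Normal law with mean $s$ and variance $\gamma_n''(\vt)\sim\sigma^2$ is asymptotic to $j!\,w/(\sigma\sqrt{2\pi})$. By (\ref{BE}) and integration by parts, its integral against the $\Q$-law of $C$ differs from this by $O(z/\sigma)=o(w/\sigma)$. Hence
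\[
\E\big[(C-s)^j;\,C>s'\big]\sim\frac{j!\,w^{j+1}\e^{-I}}{\sigma\sqrt{2\pi}}=\frac{j!\,w^{j+1}\kappa}{\sigma^2}.
\]
Taking $j=0,1$ gives $\E[C-n;\,C>s']\sim\kappa$, which by (\ref{K}) is the first statement. Expanding $C(C-s')^3$ in powers of $C-s$ bounds the second expectation by $O(nw^4\kappa/\sigma^2)=O(\kappa w^4)$. This proves (\ref{claim}).

\subsection{Asymptotically exact result}
Apply Thm.\ \ref{T2} with $r=\lceil w^{3/4}\rceil$ and with $s-r$ in place of $s$. By (\ref{claim}),
\[
n\,\xi_n^\star(s)\leqslant nK(s-r)+O(\kappa w^{-1/2})=\kappa\,(1+o(1)).
\]
For the lower bound take $r=\lceil\sqrt{zw}\,\rceil$, so that $z=o(r)$ and $r=o(w)$. By (\ref{low}), (\ref{loc}) and (\ref{cum}),
\begin{align*}
n\,\xi_n(D,s)&\geqslant nK(s+r)-c\sum_{k>r}k\lambda_k\,\PP(s+r-k<C\leqslant s+r)\\
&\geqslant nK(s+r)-\frac{c\,\e^{-I}}{\sigma r}\,\gamma_n'''(\vt)=\kappa\,(1+o(1))-O(\kappa z/r).
\end{align*}
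The two bounds match.

Finally, let $x_n\to-\infty$. By Little's law, $n(1-\xi_n(F,s))$ is the mean number of busy servers, so it is at most $s$. In a system with $n$ servers, send every job to the free server with the lowest label. Then the first $s$ servers form an $s$-server loss system, and the others carry a load of at most $n-s$. Thus
\[
n-s\leqslant n\,\xi_n(F,s)\leqslant n-s+n\,\xi_n^\star(n).
\]
By case (a) the last term is $O(\sigma)=o(n-s)$. Together, these estimates give the following result.

\begin{theorem}\label{T3}
Under Assumption \ref{ass}, as $n\to\infty$,
\[
\xi_n^\star(s)\sim\xi_n(D,s)\sim
\begin{cases}
1-s/n&\mbox{if }x_n\to-\infty,\\[1mm]
\dfrac{\sigma}{n}\,\dfrac{\Phi'(x)}{\Phi(x)}&\mbox{if }x_n\to x\in\mathbb R,\\[3mm]
\dfrac{\sigma}{n\sqrt{2\pi}}\,\e^{-I}&\mbox{if }x_n\to\infty\mbox{ and }s/n\to1 .
\end{cases}
\]
In the last two cases these quantities are also asymptotic to $K(s)$.
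\end{theorem}

\begin{remark}
The middle expression is the heavy-traffic form of Hayward's approximation \cite{WHI}, with the peakedness replaced by the index of dispersion $\sigma^2/n$ of the input. With this choice the approximation is, at critical load, the smallest asymptotic upper bound that is valid for all service-time distributions.\hfill$\Diamond$
\end{remark}

\section{Fast regime}\label{FR}

Suppose that $\psi_n\to0$ and $s/n\to v\in(1,u]$. A single extra server now changes the loss probability by a constant factor, so Thm.\ \ref{T2} is too crude. We use Thm.\ \ref{T1} instead. We have $\e^\vt\to v$, and
\[
\sum_kk(k-1)\lambda_k\e^{\vt k}=\gamma_n''(\vt)-\gamma_n'(\vt)=n\psi_n\e^{2\vt}\beta''(\tau)=o(n).
\]
Consequently,
\begin{equation}\label{single}
\lambda_1\sim n,\qquad\lambda_1\e^\vt\sim s,\qquad\sum_{k\geqslant2}k^2\lambda_k\e^{\vt k}=o(n).
\end{equation}

\begin{itemize}
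\item[$\circ$] {\it Lower bound.} Under $\Q$, the variable $C$ has mean $s$. It is the sum of a Poisson variable with mean $\lambda_1\e^\vt$ and an independent integer-valued variable with variance $o(n)$. The local limit theorem for the Poisson distribution gives $\Q(C=s)\sim(2\pi s)^{-1/2}$. By (\ref{low}) with $r=0$,
\[
\xi_n(D,s)\geqslant\frac{\lambda_1}{n}\,\PP(C=s)\sim\frac{\e^{-I}}{\sqrt{2\pi s}} .
\]

\item[$\circ$] {\it Upper bound.} For every $F\in\cF$, the batches of size one contribute to $N$ an independent Poisson term with mean $\lambda_1$. After twisting $N$ by $\vt$, this term has mean $\lambda_1\e^\vt$. So no atom of the twisted law exceeds $(1+o(1))(2\pi s)^{-1/2}$. By (\ref{syn}) we have $\E\e^{\vt N}\leqslant\E\e^{\vt C}$. Hence, uniformly in $i$ and $F$,
\[
\PP(N=s-i)\leqslant(1+o(1))\,\frac{\e^{-I+\vt i}}{\sqrt{2\pi s}} .
\]
Summing over $0\leqslant i<X$ and using (\ref{single}),
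\[
\PP(N\leqslant s<N+X)\leqslant(1+o(1))\,\frac{\e^{-I}}{\sqrt{2\pi s}}\cdot\frac1n\sum_kk^2\lambda_k\e^{\vt(k-1)}\sim\frac{\e^{-I}}{\sqrt{2\pi s}} .
\]
Also $\PP(N\leqslant s)\to1$ uniformly in $F$, because $\E N=n$ and ${\mathbb V}{\rm ar}\,N\leqslant\sigma^2$.
\end{itemize}
For $F=D$ the bound of Thm.\ \ref{T1} is $K(s)$. We thus obtain the following result.

\begin{theorem}\label{T4}
Under Assumption \ref{ass}, if $\psi_n\to0$, $s\leqslant un$ and $s/n\to v>1$, then
\[
\xi_n^\star(s)\sim\xi_n(D,s)\sim K(s)\sim\frac{\e^{-I}}{\sqrt{2\pi s}} .
\]
\end{theorem}

\begin{remark}
Erlang's formula with load $n$ is asymptotic to $\e^{-I_0}/\sqrt{2\pi s}$, where $I_0:=s\log(s/n)-s+n$. The difference $I_0-I$ lies between the values of the function $y\mapsto\gamma_n(y)-n(\e^y-1)$ at $\vt$ and at $\log(s/n)$. Both are of order $n\psi_n$. In the setting of Thm.\ \ref{T4}, Erlang's formula is therefore asymptotically safe for all $F$ if and only if $n\psi_n\to0$. This is the condition of full timescale separation in \cite{HM2}.\hfill$\Diamond$
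\end{remark}

\section{Balanced and slow regime}\label{SR}

Suppose that $\liminf\psi_n>0$ and $s/n\to v\in(1,u]$. Then $m\asymp\varphi_n$, and (\ref{twist}) gives $\vt z\asymp1$ and $\tau\asymp1$. Partially admitted batches now matter at leading order, so we compare $F$ with $D$ directly. With $h:=\tfrac12$, define
\[
H:=\E\Big(\sup_{t\in[0,h]}C(t)-s\Big)_+ .
\]
The argument has three parts.
\begin{itemize}
\item[$\circ$] Only distributions with $F(h)\to0$ can compete with $D$.
\item[$\circ$] For every $F$, jobs are lost at a rate of at most $H/(h\bar F(h))$.
\item[$\circ$] For $D$, jobs are lost at a rate of at least $(1-o(1))H/h$.
\end{itemize}

\subsection{Reduction to nearly deterministic service}
We first find the order of $\xi_n(D,s)$. By (\ref{loc}) and (\ref{cum}), $nK(s)=O(\sigma\e^{-I})$. For the converse, choose an integer $r_0\asymp z$ so large that
\[
\sum_k\lambda_k\min(k,r_0)^2\geqslant\sigma^2-\gamma_n'''(0)/r_0\geqslant\sigma^2/2 .
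\]
For a sufficiently large fixed integer $L$, (\ref{BE}) gives $\Q(r_0\leqslant C-s\leqslant Lr_0)\geqslant cz/\sigma$. As $\vt r_0=O(1)$,
\[
p:=\PP(r_0\leqslant C-s\leqslant Lr_0)\geqslant c\,\e^{-I}z/\sigma .
\]
Now average (\ref{low}) over $r=r_0,\ldots,(L+1)r_0$. On the event defining $p$, at least $\min(k,r_0)$ of these values of $r$ satisfy $s+r-k<C\leqslant s+r$. Hence $n\,\xi_n(D,s)\geqslant\sigma^2p/(2Lr_0+2)\geqslant c\,\sigma\e^{-I}$. Since $\xi_n(D,s)\leqslant K(s)$ and $H\geqslant r_0p$, we conclude that
\begin{equation}\label{order}
\xi_n(D,s)\asymp K(s)\asymp\frac{\e^{-I}}{\sqrt{\varphi_n}},\qquad H\geqslant\frac{c\,z\,\e^{-I}}{\sqrt m}.
\end{equation}

Next put $V(F):=\int_0^\infty F(t)\bar F(t)\,\dd t$. On $[0,\tau_0]$ the function $\beta$ is a power series with non-negative coefficients. So $\beta(\tau y)\leqslant y\beta(\tau)-\frac12\beta''(0)\tau^2y(1-y)$ for $y\in[0,1]$, and therefore
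\[
\log\E\e^{\vt N}=\varphi_n\int_0^\infty\beta\big(\tau\bar F(t)\big)\,\dd t\leqslant\gamma_n(\vt)-c\,\varphi_nV(F).
\]
We have $\E\e^{\vt X}=s/n$, and $\PP(N\leqslant s)\geqslant1-n/s$ by Markov's inequality. Thm.\ \ref{T1} and the Chernoff bound then give
\begin{equation}\label{penalty}
\xi_n(F,s)=O\big(\e^{-I-c\,\varphi_nV(F)}\big).
\end{equation}
By (\ref{order}) this is $o(\xi_n(D,s))$, uniformly over all $F$ with $V(F)\geqslant\varphi_n^{-1/2}$. Every other $F$ satisfies
\begin{equation}\label{near}
F(h)\leqslant2\varphi_n^{-1/2},
\end{equation}
because $V(F)\geqslant F(h)\int_h^\infty\bar F(t)\,\dd t\geqslant F(h)/2$.

\subsection{Upper bound}
Consider a window $(t_0,t_0+h]$ in which a loss occurs. At the epoch of the last such loss, the infinite-server system contains the $s$ jobs in service. It also contains every job lost in the window whose service time exceeds $h$. Whether a job is lost is independent of its own service time. Writing $\Psi(Y):=(\sup_{t\in[0,h]}Y(t)-s)_+$, we get
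\begin{equation}\label{window}
h\,\bar F(h)\,n\,\xi_n(F,s)\leqslant\E\Psi(N(\cdot))\leqslant\E\Psi(N^{\rm syn}(\cdot)).
\end{equation}
The second inequality follows from (\ref{syn}) and the convexity of $\Psi$.

We show that the right-hand side is at most $H$. On $[0,h]$, the process $N^{\rm syn}$ is a Poisson sum of functions $k1_J$, with $J$ an interval. Their intensity is $\lambda_k$ times a measure $\rho_F$ on intervals, which has four parts:
\[
\begin{array}{ll}
J=[0,h]:\ \ \mbox{mass }1-h+\int_0^hF(t)\,\dd t,\qquad&J=[0,y):\ \ \bar F(y)\,\dd y,\\[1.5mm]
J=[x,h]:\ \ \bar F(h-x)\,\dd x,&J=[x,y):\ \ \omega(\dd x,\dd y):=\dd x\,F(\dd y-x),
\end{array}
\]
where $0<x<y\leqslant h$. The marginals of $\omega$ are $F(h-x)\,\dd x$ and $F(y)\,\dd y$, and its mass is $\int_0^hF(t)\,\dd t$. It follows that
\[
\rho_F-\rho_D=\int\big(\delta_{[0,h]}+\delta_{[x,y)}-\delta_{[0,y)}-\delta_{[x,h]}\big)\,\omega(\dd x,\dd y).
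\]
We interpolate, as is usual in comparisons of Slepian type. For $\varepsilon\in[0,1]$, let $Y_\varepsilon$ be the Poisson sum built from $\rho_D+\varepsilon(\rho_F-\rho_D)$. The intensities are finite, and adding $k1_J$ changes $\Psi$ by at most $k$. So the Poisson series for $\E\Psi(Y_\varepsilon)$ can be differentiated term by term (cf.\ \cite[Ch.\ 19]{LP}), and its derivative is
\[
\sum_k\lambda_k\int\E\Big[\Psi(Y_\varepsilon+k)+\Psi(Y_\varepsilon+k1_{[x,y)})-\Psi(Y_\varepsilon+k1_{[0,y)})-\Psi(Y_\varepsilon+k1_{[x,h]})\Big]\,\omega(\dd x,\dd y).
\]
The intervals $[0,y)$ and $[x,h]$ have union $[0,h]$ and intersection $[x,y)$. Hence the first value of $\Psi$ equals the larger of the last two, and the second is at most the smaller. The derivative is thus non-positive. Since $Y_0$ is distributed as $C(\cdot)$, (\ref{window}) yields
\begin{equation}\label{up}
n\,\xi_n(F,s)\leqslant\frac{H}{h\,\bar F(h)} .
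\end{equation}

\subsection{Lower bound}
With deterministic service, at least $C(t)-s$ jobs are lost in $(t-1,t]$. Cutting time into intervals of length $T+1$, we see that for any $T>0$,
\begin{equation}\label{scan}
(T+1)\,n\,\xi_n(D,s)\geqslant\E\Big(\sup_{t\in[0,T]}C(t)-s\Big)_+ .
\end{equation}
Fix $\eta\in(0,1)$ and $M\in\mathbb N$, and take $T=M(h+\eta)$. Then $[0,T]$ contains $M$ windows of length $h$, at mutual distance at least $\eta$. Let $\Psi_i$ be the maximum of $(C(t)-s)_+$ over window $i$, so that $\E\Psi_i=H$. By Bonferroni's inequality, the right-hand side of (\ref{scan}) is at least
\[
MH-\sum_{i<j}\E\min(\Psi_i,\Psi_j).
\]

To bound the last terms, cover each window by $O(m)$ cells $[t,t+1/m]$, with $t$ in the window. On such a cell, $C(\cdot)$ is at most the number $\hat C$ of arrivals in $(t-1,t+1/m]$. Let $\hat C$ and $\hat C'$ belong to cells of different windows. Their time intervals are shifted by at least $\eta$, so that
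\[
\log\E\e^{\vt(\hat C+\hat C')/2}\leqslant(1+1/m)\,\gamma_n(\vt)-\eta\big(\gamma_n(\vt)-2\gamma_n(\vt/2)\big).
\]
Here $\gamma_n(\vt)\leqslant\vt s=O(m)$, while
\[
\gamma_n(\vt)-2\gamma_n(\vt/2)=\sum_k\lambda_k\big(\e^{\vt k/2}-1\big)^2\geqslant\vt^2\sigma^2/4\geqslant cm .
\]
Use $(\min(\hat C,\hat C')-s)_+\leqslant\vt^{-1}\e^{\vt((\hat C+\hat C')/2-s)}$, and sum over all pairs of cells. By (\ref{order}),
\[
\E\min(\Psi_i,\Psi_j)=O\big(m^2z\,\e^{-I-c\eta m}\big)=o(H).
\]
Letting first $n\to\infty$, and then $M\to\infty$ and $\eta\downarrow0$, we obtain
\begin{equation}\label{down}
\liminf_{n\to\infty}\frac{n\,\xi_n(D,s)}{H/h}\geqslant1 .
\end{equation}

\subsection{Asymptotically exact result}
Combining (\ref{order})--(\ref{near}), (\ref{up}) and (\ref{down}) gives the counterpart of Thm.\ \ref{T4}.

\begin{theorem}\label{T5}
Under Assumption \ref{ass}, if $\liminf\psi_n>0$, $s\leqslant un$ and $s/n\to v>1$, then
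\[
\xi_n^\star(s)\sim\xi_n(D,s)\sim\frac{2H}{n}\asymp K(s)\asymp\frac{\e^{-I}}{\sqrt{\varphi_n}} .
\]
\end{theorem}

Now take any sequence with $1\leqslant s_n\leqslant un$. Every subsequence has a further subsequence along which $\psi_n$, $x_n$ and $s_n/n$ converge in the extended reals. Along it one of Thms.\ \ref{T3}, \ref{T4} and \ref{T5} applies, their proofs being valid along subsequences. In each case $\xi_n^\star(s_n)\sim\xi_n(D,s_n)$. Together with Thm.\ \ref{T1}, this proves the main result.

\begin{theorem}\label{T6}
Under Assumption \ref{ass},
\[
\lim_{n\to\infty}\ \max_{1\leqslant s\leqslant un}\ \sup_{F\in\cF}\ \frac{\xi_n(F,s)}{\xi_n(D,s)}=1 .
\]
In particular, with $C=_{\rm d}A(\psi_nB(\varphi_n))$, uniformly in $F\in\cF$ and $1\leqslant s\leqslant un$,
\[
\xi_n(F,s)\leqslant(1+o(1))\Big(1-\frac{\E[C\mid C\leqslant s]}{n}\Big).
\]
\end{theorem}

The last bound involves only the distribution of the number of arrivals in one mean service time. If $s\leqslant un$ is chosen such that $K(s)\leqslant\varepsilon_n$, then the loss probability is at most $(1+o(1))\varepsilon_n$ for every service-time distribution with mean $1$.

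\section{Examples}\label{EX}

As in \cite{HM2}, let $B(\cdot)$ be a Gamma process, here with $\beta(\vt)=-\mu\log(1-\vt/\mu)$ for some $\mu>0$. Since $\beta'(\vt)\to\infty$ as $\vt\uparrow\mu$, every $u>1$ is allowed in Assumption \ref{ass}. Put $\alpha:=\mu\varphi_n$ and $q:=\psi_n/(\mu+\psi_n)$. Then $\lambda_k=\alpha q^k/k$.

\subsection{Unknown service-time distribution}
The variable $C$ is negative binomial, and its probabilities $p_j$ satisfy $(j+1)p_{j+1}=q(\alpha+j)p_j$. Summing this relation over $j\leqslant s$ and using (\ref{K}),
\[
K(s)=\Big(1+\frac s\alpha\Big)\frac{p_s}{p_0+\cdots+p_s} .
\]
This is as easy to evaluate as Erlang's formula, which it approaches as $\alpha\to\infty$ at fixed load. By Thm.\ \ref{T6} it is asymptotically safe for all $F\in\cF$. It is asymptotically equal to the worst case in the last two cases of Thm.\ \ref{T3} and in Thm.\ \ref{T4}, and it is within a constant factor of the worst case in Thm.\ \ref{T5}.

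\subsection{Exponential and power-law service times}
The exponential distribution is both NBU and NWU. Thm.\ \ref{T1} therefore recovers the identity $\xi(F,s)=\hat\xi(F,s)$, which also follows from level crossing. The power-law tail $\bar F(t)=(1+t)^{-2}$ considered in \cite{HM2} is NWU. For it, $\xi(F,s)\leqslant\hat\xi(F,s)$ for all $n$ and $s$, so the loss probability computed from the truncated proxy is always conservative.

For these two distributions $V(F)$ equals $\frac12$ and $\frac23$, respectively. In the setting of Thm.\ \ref{T5}, (\ref{penalty}) shows that their loss probabilities are smaller than that of deterministic service by a factor exponential in $\varphi_n$.

\appendix
\section{Stationary distribution of the modified system}\label{APP}

A state is a finite multiset $x$ of positive residual service times, of size $|x|$. Let $\Theta_tx$ be obtained by subtracting $t$ from all entries and deleting those that are no longer positive. Batches are multisets $b$, arriving according to a Poisson process with intensity $\dd t\,\Lambda(\dd b)$. The measure $\Lambda$ has finite mass $\lambda$, and $\int\max(b)\,\Lambda(\dd b)<\infty$.

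The stationary infinite-server state is $Z:=\sum_{(t,b)}\Theta_tb$, where the sum runs over a Poisson process with intensity $\dd t\,\Lambda(\dd b)$ on $t>0$. Let $\pi$ be the law of $Z$ given $|Z|\leqslant s$. For $|x|\leqslant s$, put $t(x,b):=\min\{t\geqslant0:|x|+|\Theta_tb|\leqslant s\}$. The modified system follows $\Theta_t$ between arrivals, and its jump operator is
\[
\mathcal Jg(x):=\int\big(g(x+\Theta_{t(x,b)}b)-g(x)\big)\,\Lambda(\dd b).
\]

Take $g(x)=\exp(-\sum_{y\in x}f(y))$, where $f\geqslant0$ is continuously differentiable with compact support in $(0,\infty)$. Let $\dot g(x)$ be the derivative of $g(\Theta_tx)$ at $t=0$. As $g$ is multiplicative,
\[
\dot g(Z)=\sum_{(t,b)}\dot g(\Theta_tb)\,g(Z-\Theta_tb).
\]
Mecke's formula \cite[Ch.\ 4]{LP} then gives
\begin{align*}
\E\big[\dot g(Z);\,|Z|\leqslant s\big]&=\E\Big[g(Z)\int\!\!\int_{t(Z,b)}^\infty\dot g(\Theta_tb)\,\dd t\,\Lambda(\dd b);\ |Z|\leqslant s\Big]\\
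&=\E\Big[g(Z)\int\big(1-g(\Theta_{t(Z,b)}b)\big)\,\Lambda(\dd b);\ |Z|\leqslant s\Big].
\end{align*}
That is, $\pi(\dot g)=-\pi(\mathcal Jg)$. Each function $g\circ\Theta_v$ is of the same form as $g$. Applying the identity to it and integrating over $v$, we get
\[
\pi(g)=\pi(g\circ\Theta_t)+\int_0^t\pi\big(\mathcal J(g\circ\Theta_v)\big)\,\dd v .
\]
By the monotone class theorem this holds for all bounded measurable $g$.

Let $\pi_t$ be the law at time $t$ of the modified system $(x_t)_{t\geqslant0}$, started from $\pi$. The process $v\mapsto g(\Theta_{t-v}x_v)$ changes only at arrival epochs, so that
\[
\pi_t(g)=\pi(g\circ\Theta_t)+\int_0^t\pi_{t-v}\big(\mathcal J(g\circ\Theta_v)\big)\,\dd v .
\]
Subtracting the two equations gives $\|\pi_t-\pi\|\leqslant2\lambda\int_0^t\|\pi_v-\pi\|\,\dd v$ in total variation. By Gronwall's inequality, $\pi_t=\pi$ for all $t$.

\begin{thebibliography}{99}

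\bibitem{BL} J. Blanchet and H. Lam (2014). Rare-event simulation for many-server queues. {\it Math. Oper. Res.} {\bf 39}, 1142--1178.

\bibitem{DIJ} N. van Dijk (1993). {\it Queueing Networks and Product Forms: A Systems Approach.} Wiley.

\bibitem{FAK82} D. Fakinos (1982). The M/G/$k$ group-arrival group-departure loss system. {\it J. Appl. Probab.} {\bf 19}, 826--834.

\bibitem{FAK} D. Fakinos (1990). On the M/G/$k$ group-arrival loss system. {\it European J. Oper. Res.} {\bf 44}, 75--83.

\bibitem{FRE} A. Fredericks (1980). Congestion in blocking systems -- a simple approximation technique. {\it Bell Syst. Tech. J.} {\bf 59}, 805--827.

\bibitem{HKM} M. Heemskerk, J. Kuhn, and M. Mandjes (2017). Rare-event analysis of mixed Poisson random variables, and applications in staffing. arXiv:1703.01797.

\bibitem{HLM} M. Heemskerk, J. van Leeuwaarden, and M. Mandjes (2016). Scaling limits for infinite-server systems in a random environment. arXiv:1602.00499.

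\bibitem{HM} M. Heemskerk and M. Mandjes (2019). Exact asymptotics for a multi-timescale model, with applications in modeling overdispersed customer streams. {\it Stoch. Syst.} {\bf 9}.

\bibitem{HM2} M. Heemskerk and M. Mandjes (2019). Exact asymptotics in an infinite-server system with overdispersed input. arXiv:1909.10263.

\bibitem{KAU} J. Kaufman (1981). Blocking in a shared resource environment. {\it IEEE Trans. Commun.} {\bf 29}, 1474--1481.

\bibitem{LP} G. Last and M. Penrose (2017). {\it Lectures on the Poisson Process.} Cambridge University Press.

\bibitem{LW} A. Li and W. Whitt (2014). Approximate blocking probabilities in loss models with independence and distribution assumptions relaxed. {\it Perform. Eval.} {\bf 80}, 82--101.

\bibitem{MIC} R. Michel (1993). On Berry--Esseen results for the compound Poisson distribution. {\it Insurance Math. Econom.} {\bf 13}, 35--37.

\bibitem{RT} P. Raghavan and C. Thompson (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. {\it Combinatorica} {\bf 7}, 365--374.

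\bibitem{ROB} J. Roberts (1981). A service system with heterogeneous user requirements. In: {\it Performance of Data Communication Systems and Their Applications}, North-Holland, 423--431.

\bibitem{SEV} B. Sevast'yanov (1957). An ergodic theorem for Markov processes and its application to telephone systems with refusals. {\it Theory Probab. Appl.} {\bf 2}, 104--112.

\bibitem{SW} D. Smith and W. Whitt (1981). Resource sharing for efficiency in traffic systems. {\it Bell Syst. Tech. J.} {\bf 60}, 39--55.

\bibitem{WC} M. Wang and P. Chakraborty (2026). Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607.

\bibitem{WHI} W. Whitt (1984). Heavy-traffic approximations for service systems with blocking. {\it AT\&T Bell Lab. Tech. J.} {\bf 63}, 689--708.

\bibitem{WOL} R. Wolff (1977). The effect of service time regularity on system performance. Report ORC 77-7, University of California, Berkeley.

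\end{thebibliography}

\end{document}
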